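# A Fast Strongly Polynomial Algorithm for Generalized Minimum Cost Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

We solve the generalized minimum cost flow problem exactly in $\tilde O(m^4)$ arithmetic operations, on networks with $n$ nodes, $m\ge n$ arcs and rational data. The algorithm is deterministic and strongly polynomial. When $m\le n^2$, a randomized version takes $\tilde O(m^3n)$ expected operations. For comparison, Wayne's algorithm takes $\tilde O(m^3n^2\log B)$, where $B$ is the largest input integer. The strongly polynomial method of Dadush, Koh, Natura, Olver and Végh has a bound of $\tilde O(m^{3.5})$ on the number of its interior point iterations alone.

Our algorithm forecasts the central path by shortest path computations and jumps to a place where the forecast fails. Only $\tilde O(m^2)$ jumps are needed. The bounds extend to linear programs with two variables per inequality.

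## 1 Introduction

In a generalized network, each unit of flow that enters arc $e$ becomes $\gamma_e>0$ units at the other end. The *generalized minimum cost flow problem* asks for a cheapest flow that meets given demands within given capacities. We define it in § 2.

Wayne [22] gave the first polynomial combinatorial algorithm for the problem. It finds an optimal circulation in $\tilde O(m^3n^2\log B)$ time and an $\epsilon$-optimal one in $\tilde O(m^2n^2\log(1/\epsilon))$ time. He asked for a strongly polynomial exact algorithm. Végh [21] found one for generalized maximum flow, and Olver and Végh [17] found a faster one.

Dadush, Koh, Natura, Olver and Végh [6, 7] settled the version with costs. They show that each coordinate of the central path is close to a piecewise linear function with $\tilde O(m^2)$ pieces, and they follow the path with the method of Allamigeon et al. [3] (see also [8]). This gives a bound of $\tilde O(m^{3.5})$ iterations for one run of the method, and we know of no better one. Even linear-time iterations would give only $\tilde O(m^{4.5})$, and the long steps of [3] require singular value computations. General linear programming was recently reported to be strongly polynomial, with the exponent reduced to 50 by Li, Tang and Fang [16].

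We give a deterministic strongly polynomial algorithm that uses $\tilde O(m^4)$ operations in total (Theorem 6). For $m\le n^2$, randomization reduces this to $\tilde O(m^3n)$ in expectation (Theorem 12). In that range the first bound removes the factor $\log B$ from Wayne's exact bound, and the second also removes a factor of $n$. When $m=O(n)$, we find an exact optimum within the bound that his scheme needs for an approximate one. To our knowledge these are the fastest strongly polynomial bounds for the problem.

Our algorithm is not combinatorial, since it uses an interior point subroutine. Weakly polynomial methods, exact [19] or approximate [9, 13], can be faster when the input numbers are short.

The saving comes from skipping most bends of the central path. A bend often occurs only because one region of the network starts to control the prices of another, and a shortest path computation predicts all such bends at once. We show that the prediction can fail only $\tilde O(m^2)$ times. We locate each failure by binary search, without following the path that leads to it.

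We build on several earlier ideas. The description of the central path by extreme near-optimal slacks, and its division into straight pieces, come from [3]; see also [5]. Describing it through the costs, capacities and gains of residual paths and cycles comes from [6]. Our polytope $Q(\mu)$ is the dual system of Wayne's modified costs, taken at an optimal flow. The subroutines adapt the initialization of Vavasis and Ye [20], the bases of Knuth [15], and the matrix scaling of [2, 9]. The forecast, its analysis and the search are the contributions of this paper.

## 2 Preliminaries

The input is a directed graph with $n$ nodes and $m\ge n$ arcs. It has integer costs $c$, integer capacities $u\ge0$, integer demands $b$, and gains $\gamma>0$ given as ratios of integers. Let $B\ge2$ bound the absolute values of these integers. A flow $g$ is *feasible* if $0\le g\le u$ and, at every node $v$,
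$$\sum_{e\text{ enters }v}\gamma_eg_e-\sum_{e\text{ leaves }v}g_e=b_v .$$
We seek a feasible flow minimizing $c\cdot g$. Wayne's circulation problem is the case $b=0$.

Time means the number of arithmetic operations and comparisons on rationals. An algorithm is *strongly polynomial* if its time is polynomial in $m$ and its numbers, in lowest terms, have size polynomial in the input size [10]. The notation $\tilde O$ hides powers of $\log m$ only.

### 2.1 The Expanded Network

Replace each arc $e=(v,w)$ by a node $z$ of demand $-u_e$ and two uncapacitated arcs. Arc $(z,w)$ has the gain and cost of $e$. Arc $(z,v)$ has gain 1 and cost 0, and carries the unused capacity. Add $u_e$ to the demand of $v$. At every node, add two uncapacitated loops of cost $M$, with gains $2$ and $1/2$.

By Cramer's rule, a suitable $M=B^{O(m)}$ ensures that an optimal flow uses a loop only if the original problem is infeasible. Let $E$ be the new arc set and $N=|E|=O(m)$. We assume that $N$ exceeds a suitable constant.

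The problem is now $\min\{c\cdot x: Ax=b,\ x\ge0\}$, where arc $e=(v,w)$ has column $a_e=\gamma_e\mathbf 1_w-\mathbf 1_v$. Prices $\pi$ have *slacks* $s_e=c_e-a_e\cdot\pi$ and are feasible if $s\ge0$. Any two feasible primal-dual pairs satisfy
$$(x-x')\cdot(s-s')=0. \tag{1}$$

The loops make the primal strictly feasible and confine feasible prices to $[-2M,M]$. Thus every feasible slack is at most $2(1+\gamma_e)M$. Price $M/2$ on the new nodes and $-M/2$ on the old ones makes every slack at least $(1+\gamma_e)M/6$.

Both programs are therefore strictly feasible. So for each $\mu>0$ there is a feasible pair with $x_es_e=\mu$ for all $e$, the *exact center* at $\mu$ [23]. A feasible pair is *$\mu$-central* if $\mu/8\le x_es_e\le2\mu$ for all $e$.

We write $\alpha\lesssim\alpha'$ for $\alpha\le N^{O(1)}\alpha'$, and $\alpha\approx\alpha'$ if this holds in both directions. In §§ 2–4 the hidden exponents are absolute. In particular, they do not depend on the parameters $Z$ and $K$ of § 3.

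### 2.2 Near-Optimal Prices

For the analysis, fix an optimal pair $(x^*,s^*)$ with $x^*$ basic. Write $s(\Delta)=s^*-A^T\Delta$ and define
$$Q(\mu)=\{\Delta:\ 0\le s_e(\Delta)\le\mu/x^*_e\ \text{ for all }e\},$$
where the upper bound is absent if $x^*_e=0$. This polytope contains $0$ and has nonempty interior. Each inequality has at most one coefficient of each sign, so $Q(\mu)$ is closed under coordinatewise maximum and minimum. Let $\phi^+$ be its largest element and $-\phi^-$ its smallest. For $e=(v,w)$, put
$$S_e=\max_{\Delta\in Q(\mu)}s_e(\Delta),\qquad p=\phi^++\phi^-,\qquad \kappa_e=\max(p_v,\gamma_ep_w),\qquad h_e=S_e/\kappa_e .$$
All of these depend on $\mu$. We call $h_e$ the *height* of $e$. An *estimate* at $\mu$ is a vector within a factor $N^2$ of $S(\mu)$ in every coordinate.

**Lemma 1.**

(a) *$S_e$, $p_v$ and $\kappa_e$ are nondecreasing in $\mu$, and their ratios to $\mu$ are nonincreasing.*

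(b) *$s^*_e\le S_e\le\mu/x^*_e$ and $|p_v-\gamma_ep_w|\le S_e\le s^*_e+2\kappa_e$.*

(c) *The slack vector of a $\mu$-central pair is within a factor $24N$ of $S(\mu)$.*

*Proof.* For $0<\lambda\le1$, complementary slackness gives $\lambda Q(\mu)\subseteq Q(\lambda\mu)\subseteq Q(\mu)$. This implies (a). Part (b) follows from the definitions, because $s_e(\phi^+)$ and $s_e(-\phi^-)$ both lie in $[0,S_e]$.

For (c), identity (1) gives $x\cdot s^*+x^*\cdot s\le2N\mu$. Hence $s_e\le S_e(2N\mu)\le2NS_e(\mu)$. For $\Delta\in Q(\mu)$ it also gives $x\cdot s(\Delta)=x\cdot s^*+x^*\cdot s(\Delta)\le3N\mu$. Hence $S_e\le3N\mu/x_e\le24Ns_e$. □

Each arc $e=(v,w)$ yields two *darts*. The *forward* dart goes from $v$ to $w$ and has multiplier $\beta=1/\gamma_e$. The *backward* dart goes from $w$ to $v$ and has $\beta=\gamma_e$. For a dart $d$ from $v$ to $w$, let $\kappa_d=\max(\beta_dp_v,p_w)$. This is a fixed multiple of the value $\kappa_e$ of its arc.

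A *cycle* is a simple cycle of darts; the two darts of one arc count as a cycle. Let $\beta(C)$ be the product of the multipliers on $C$, and let
$$\delta(C)=1-\min(\beta(C),1/\beta(C)).$$
By Lemma 1(b), the smaller of $\beta_dp_v$ and $p_w$ is at least $1-h_e$ times the larger. Multiplying around $C$ gives
$$\delta(C)\le\sum_{e\in C}h_e. \tag{2}$$

### 2.3 Good Bases

Each component of a basis $I$ of $A$ is a tree plus one arc, which closes a cycle with $\beta\ne1$. So a system in $A_I$ or $A_I^T$ can be solved in $O(N)$ time. Given weights $W>0$, the *scaled tableau* has entries
$$T_{ij}=(A_I^{-1}a_j)_i\,W_i/W_j\qquad(i\in I,\ j\notin I).$$
The basis is *good* if all $|T_{ij}|\le N^2$.

**Lemma 2.**

(a) *In $\tilde O(N)$ time we can find an entry of any given submatrix of $T$ whose absolute value is within a factor $N$ of the largest.*

(b) *In $\tilde O(N^2)$ time we can find a good basis.*

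(c) *From a good basis we can compute, in $O(N)$ time, labels $q>0$ with $|a_e\cdot q|\le N^3W_e$ for all $e$, such that $|\Delta_v|\le q_v\max_{i\in I}|a_i\cdot\Delta|/W_i$ for all $\Delta$ and $v$. If $W\approx S(\mu)$, then $q\approx p(\mu)$.*

*Proof.* (a) In each component, delete a cycle arc and root the tree at a node $r$. Then $A_I^{-1}\mathbf 1_v$ is a multiple of $y_v+A_I^{-1}\mathbf 1_r$, where $y_v$ is the restriction of one fixed vector to the tree path from $v$ to $r$. Weighted inner products of such vectors follow from prefix sums and lowest common ancestors. This gives the Euclidean norms of all columns of the submatrix. Compute the longest column and take its largest entry.

(b) Let $\operatorname{vol}(I)=|\det A_I|/\prod_{i\in I}W_i$. Exchanging $i$ for $j$ multiplies the volume by $|T_{ij}|$. Start from a basis of loops. Scan each other column $j$ once, and make its best exchange if that increases the volume.

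For any basis $J\ni j$, expanding $a_j$ in the basis $I$ gives
$$\operatorname{vol}(J)\le\sum_i|T_{ij}|\operatorname{vol}(J-j+i).$$
So each scan worsens the ratio to the best basis among the columns seen by a factor of at most $N$. The final ratio is at most $N^N$. Now make exchanges while (a) returns an entry above 2 in absolute value. There are $O(N\log N)$ of them, and afterwards all $|T_{ij}|\le2N$.

(c) Direct each cycle of $I$ so that $\beta<1$, and direct the other arcs away from it. Every node $w$ now has one entering dart. For that dart, $|a_i\cdot\Delta|\le W_i$ implies an inequality $|\Delta_w|\le\beta|\Delta_v|+\text{const}$. Let $q$ solve these with equality. The cycles contract, so $q$ dominates every solution. Also $|a_i\cdot q|=W_i$ on $I$, and the tableau bounds $a_e\cdot q$ on the other arcs.

If $W\approx S(\mu)$, then Lemma 1(b) gives $p\lesssim q$. Conversely, moving the prices of the exact center by $\pm N^{-O(1)}q$ keeps each slack between zero and twice its value. Both resulting points lie in $Q(4N\mu)$, so $q\lesssim p$. □

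## 3 The Forecasting Algorithm

The algorithm maintains $\mu$ and an estimate $W$ at $\mu$. It starts at $\mu_{\max}=B^{O(m)}$, chosen so large that the upper bounds in $Q$ are redundant. By § 2.1, $W_e=(1+\gamma_e)M$ is then an estimate. It stops at $\mu_{\min}=B^{-O(m)}$, where § 5 recovers an optimal solution.

A *forecast* from $\mu$ is a continuous map $F:[\mu_{\min},\mu]\to\mathbb R^E_{>0}$ with $F(\mu)=W$ and with $O(1)$ breakpoints per coordinate. Between breakpoints, each $F_e(\nu)$ is either constant (*flat*) or proportional to $\nu$ (*steep*). The forecast is *accurate* at $\nu$ if $F(\nu)$ is within a factor $K$ of $S(\nu)$. Here $K\ge N^2$ is a fixed power of $N$. We prove the next lemma in § 6.

**Lemma 3.** *Given a forecast from $\mu$, we can find in $\tilde O(N^2)$ time a value $\mu'\in[\mu_{\min},\mu)$ and a $\mu'$-central pair. Either $\mu'=\mu_{\min}$, or the forecast is inaccurate somewhere in $[\mu',\mu]$.*

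The algorithm is shown in Figure 1. It keeps two sets of arcs. The set $E_s$ holds arcs whose slack has stayed nearly constant during the current phase, and $E_x$ holds arcs whose flow has done so.

```
Input: expanded network
Output: optimal flow and prices
  μ ← μ_max,  W_e ← (1+γ_e)M
  repeat                                    (one phase)
    μ⁰ ← μ,  W⁰ ← W,  E_s ← E,  E_x ← E
    for 4N iterations, while μ > μ_min do
      Delete from E_s each e with W_e < W⁰_e / N⁵
      Delete from E_x each e with μ/W_e < (μ⁰/W⁰_e) / N⁵
      Build the forecast of § 3.1 and apply Lemma 3
      μ ← μ',  W ← slack vector of the pair found
    end for
  until μ = μ_min
  Round to optimal vertices
```
**Figure 1:** Forecasting Algorithm

### 3.1 The Forecast

Let $Z$ be a sufficiently large fixed power of $N$. Compute the labels $q$ of Lemma 2. Define $\tilde\kappa$ and $\tilde h$ like $\kappa$ and $h$, using $q$ and $W$ in place of $p$ and $S$.

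Find a minimum spanning forest for the weights $\tilde h$. The *list* consists of 1 and the positive values $\delta(C)$ of the fundamental cycles of this forest. Two numbers are *tied* if their ratio lies in $[Z^{-2},Z^2]$. An arc $e$ is *pinned* if $\tilde h_e$ is tied with an entry of the list. The *clusters* are the components of the subgraph of arcs with $\tilde h_e\le1/Z$.

We first forecast $p$. Write $\lambda=\nu/\mu$. Let $P_z(\nu)$ be the minimum of $q_z$ and of the values $\lambda\tilde\kappa_d$, over darts $d$ that enter $z$ and belong to pinned arcs of $E_x$.

Give the forward dart of an arc outside $E_s$ the *penalty* $\theta_d=0$. Give every other dart the penalty $\theta_d=Z\tilde h_e$, where $e$ is its arc. A dart is *light* if $\theta_d\le1/N$. Taking infima over nodes $r$ and over possibly empty walks of light darts, set
$$U^+_z=\inf_{r\leadsto z}\ P_r\prod_d\beta_d(1+\theta_d),\qquad U^-_z=\inf_{z\leadsto r}\ P_r\prod_d\beta_d^{-1}(1+\theta_d),$$
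$$\hat p_z=\max(U_z^+,U_z^-,\lambda q_z).$$
Each $U_z^\pm$ has the form $\min(\alpha,\lambda\alpha')$. Four Bellman-Ford computations find these coefficients and detect the zero infima. Define $\hat\kappa$ from $\hat p$. The forecast is given by three rules.

1. If $e$ is pinned, then $F_e=\tilde h_e\hat\kappa_e$.
2. If $e$ is not pinned and lies in a cluster with an arc $f\in E_x$ such that $\tilde h_f$ is tied with $\tilde h_e$, then $F_e=\lambda W_e$.
3. Otherwise $F_e=W_e$.

At $\lambda=1$ we have $\hat p=q$, so $F(\mu)=W$. The construction takes $\tilde O(N^2)$ time.

### 3.2 Counting Iterations

At parameter $\nu$, arc $e$ has a *cost term* $s^*_e/\kappa_e$ and, if $x_e^*>0$, a *capacity term* $\nu/(x^*_e\kappa_e)$. By Lemma 1, cost terms are nonincreasing in $\nu$ and capacity terms are nondecreasing. Let $\mathcal D$ consist of 1 and the powers of two that are within a factor 2 of some positive $\delta(C)$.

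To *clip* a number is to move it to the nearest point of $[Z^{-3},Z^3]$. An interval is *quiet* if each of the following ratios, after clipping, varies on it by a factor of at most 2:

- a cost or capacity term divided by an element of $\mathcal D$;
- a cost term divided by a capacity term.

**Lemma 4.** *Among intervals with disjoint interiors, $O(N^2\log^2N)$ are not quiet.*

*Proof.* We use a lemma of Goemans (see [18]): if $\ell\in\mathbb R^N_{\ge0}$ and $y_1,\dots,y_k\in\{-1,0,1\}^N$ satisfy $0<\ell\cdot y_{i+1}\le\ell\cdot y_i/2$, then $k=O(N\log N)$.

Take $\ell_e=|\log\gamma_e|$. Since $\delta(C)$ is within a constant factor of $\min(1,|\log\beta(C)|)$, we get $|\mathcal D|=O(N\log N)$. So there are $O(N^2\log N)$ ratios. Each is monotone, so after clipping it can change by a factor of 2 only $O(\log N)$ times. □

Consider an iteration that starts at $\mu$ and leaves the parameter at $\mu'$. Call it *regular* if three conditions hold.

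- **(R1)** The interval $[\mu',\mu]$ is quiet.
- **(R2)** Another iteration of the same phase follows, and it deletes no arc from $E_s$ or $E_x$.
- **(R3)** Every $e\notin E_s$ has $s^*_e\le S_e(\mu')/Z^3$, and every $e\notin E_x$ has $x^*_eS_e(\mu')\le\mu'/Z^3$.

**Lemma 5.** *In a regular iteration, $F(\nu)\approx S(\nu)$ for all $\nu\in[\mu',\mu]$.*

We prove this in § 4. We choose $K$ to exceed the factor hidden in it.

**Theorem 6.** *There is a deterministic strongly polynomial algorithm that, given a generalized network with rational data and $m\ge n$ arcs, finds an optimal flow and optimal prices or reports infeasibility in $\tilde O(m^4)$ time.*

*Proof.* By Lemmas 3 and 5, every iteration before the last is irregular.

Suppose that (R3) fails in some phase for an arc $e\notin E_s$. The deletion rule shows that $S_e/s^*_e$ fell by a factor of at least $N$ during that phase, and it ended below $Z^3$. This ratio is at least 1 and never increases during the algorithm. So $e$ accounts for $O(1)$ such phases. The same argument applies to $E_x$, with the ratio $\mu/(x^*_eS_e)$. Hence (R3) fails in only $O(N)$ phases.

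In any other phase except the last, at most $2N+1$ of the $4N$ iterations violate (R2). So at least $N$ of them violate (R1). By Lemma 4 there are $O(N\log^2N)$ phases, and thus $O(N^2\log^2N)$ iterations. Each takes $\tilde O(N^2)$ time. The final rounding and the size of the numbers are treated in § 5. □

## 4 Accuracy of the Forecast

We first show that heights are governed by cycles. We deduce that they behave predictably on a quiet interval, and then prove Lemma 5.

### 4.1 Walks and Cycles

Let $\omega_d$ be the cost term of its arc if $d$ is forward, and the height of its arc if $d$ is backward. In both cases $\omega_d\le h_e$. Every $\Delta\in Q$ satisfies
$$\Delta_w\le\beta_d\Delta_v+\omega_d\kappa_d\qquad\text{for each dart $d$ from $v$ to $w$}.$$
Let $\operatorname{gap}_d(\Delta)\ge0$ be the difference of the two sides. The largest gap of a forward dart over $Q$ is $h_e\kappa_d$.

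Consider a walk from $r$ to $z$. Let $\Gamma$ be the product of its multipliers, let $\Gamma_d$ be the product of those after $d$, and put $Y=\sum_d\Gamma_d\omega_d\kappa_d$. Then
$$\sum_d\Gamma_d\operatorname{gap}_d(\Delta)=Y+\Gamma\Delta_r-\Delta_z, \tag{3}$$
$$\Gamma_d\kappa_d\le Y+\Gamma\phi^+_r+\phi^-_z\quad\text{for every dart $d$ of the walk}. \tag{4}$$
Equation (3) telescopes. For (4), split the walk at either end of $d$. Apply (3) to the first part with $\Delta=\phi^+$ and to the second with $\Delta=-\phi^-$.

**Lemma 7.** *Fix $\mu$ and an arc $e$.*

(a) *Every cycle $C$ through the forward dart of $e$ satisfies $h_e\le5\big(\delta(C)+\sum_{d\in C}\omega_d\big)$.*

(b) *There is an absolute constant $k$ such that, if $h_e\le N^{-k}$, one such cycle has the following property. The value $\delta(C)$, the heights of its arcs, and the capacity terms of its backward arcs are all $\lesssim h_e$.*

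*Proof.* (a) Let $\eta$ be the quantity in parentheses. If $\eta>1/2$, use Lemma 1(b). Otherwise $\Gamma\le2$ and $|\Gamma-1|\le2\delta(C)$. Start and end the cycle at the head $w$ of $e$. By (4), $Y\le(Y+2p_w)\sum\omega_d$, so $Y\le4p_w\sum\omega_d$. By (3), the gap of the forward dart of $e$ never exceeds $4\eta p_w$. Thus $h_e\le4\eta$.

(b) Let $x$ be the flow of the exact center and $y=x-x^*$. Lemma 1 gives $x_f\approx\mu/S_f$ and $|y_f|\lesssim\mu/S_f$ for every arc $f$. If $x^*_e\ge x_e/2$, the two darts of $e$ form the required cycle.

Otherwise $y_e>x_e/2$. Ignore the gains, and put the signed flow $y_fp_v$ on each arc $f=(v,w)$. Since $Ay=0$, the imbalance of this ordinary flow at $w$ is
$$\sum_{f=(v,w)}y_f(p_v-\gamma_fp_w).$$
By Lemma 1(b), the total absolute imbalance is $\lesssim\mu$. The flow on $e$ is $\gtrsim\mu/h_e$. For large $k$, flow decomposition therefore gives a cycle through $e$ that follows the signs of $y$ and carries $\gtrsim\mu/h_e$.

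Each arc $f$ on this cycle has $\mu/h_e\lesssim|y_f|\kappa_f\lesssim\mu/h_f$, so $h_f\lesssim h_e$. A backward arc has $x_f^*\ge|y_f|$, which bounds its capacity term. Finally, (2) bounds $\delta(C)$. □

**Lemma 8.** *The following hold on a quiet interval.*

(a) *If $\delta$ is 1 or a positive value $\delta(C)$, then the clipped ratio $h_e/\delta$ varies by a factor $\lesssim1$.*

(b) *Let $e$ and $f$ lie in a connected subgraph whose heights are $\lesssim1/Z$ at some point of the interval. Then $\kappa_e/\kappa_f$ and the clipped ratio $h_e/h_f$ vary by a factor $\lesssim1$.*

*Proof.* Consider the cycles through the forward dart of $e$ whose backward arcs have $x^*>0$. The *terms* of such a cycle are $\delta(C)$, the cost terms of its forward arcs, and the capacity terms of its backward arcs. A height is at most the capacity term of its arc. So Lemmas 1(b) and 7 give
$$h_e\approx\min\Big\{\max(1,s^*_e/\kappa_e),\ \min_C\ \max(\text{terms of }C)\Big\}.$$
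The family of cycles does not depend on $\nu$, and clipping commutes with minimum and maximum. This proves (a).

For (b), part (a) keeps the heights in the subgraph $\lesssim1/Z$ throughout the interval. In the formulas for $h_e$ and $h_f$, it then suffices to keep the cycles that Lemma 7(b) supplies at some point of the interval. By (a) again, the arcs of these cycles have heights below $1/(2N)$ throughout.

These cycles and the given subgraph form a connected graph. On it, Lemma 1(b) keeps each $p_v/p_w$ within a factor 2 of a fixed product of multipliers. So all ratios of $\kappa$-values vary by a constant factor. The same then holds for the ratio of two cost terms, or of two capacity terms. Quietness controls all other clipped ratios of terms. Finally, the quotient of two min-max expressions is a min-max expression in the pairwise quotients. □

**Lemma 9.** *Suppose $\delta(C)>0$ and every arc of $C$ has $h_e(\mu)\lesssim\delta(C)$. Then the list built at $\mu$ has an entry $\approx\delta(C)$.*

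*Proof.* The number $\log\beta(C)$ is a signed sum of the numbers $\log\beta(C_f)$, where $C_f$ is the fundamental cycle of a non-forest arc $f$ of $C$. So some $f$ has $\delta(C_f)\ge\delta(C)/N$. The arc $f$ has the largest $\tilde h$ on $C_f$. Hence (2) gives $\delta(C_f)\lesssim h_f\lesssim\delta(C)$. □

### 4.2 Proof of Lemma 5

Fix $\nu\in[\mu',\mu]$. Quantities without a stated argument are taken at $\nu$. By Lemma 1(a) and (R2),
$$S_e\approx W_e\ \ (e\in E_s),\qquad S_e\approx\lambda W_e\ \ (e\in E_x). \tag{5}$$
By Lemma 1(a), the inequalities of (R3) hold throughout the interval. By Lemma 8(a), a pinned arc has $h_e\approx\tilde h_e$. So a pinned arc of $E_x$ has $\kappa_e\approx\lambda\tilde\kappa_e$, and it follows that $p_r\lesssim P_r$ for every node $r$.

In Steps 1 and 2 we treat only $U^+$. Negating $\Delta$, reversing the darts and inverting their multipliers gives the same statements for $U^-$.

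**Step 1.** We show that $p\lesssim\hat p$.

A light dart of positive penalty has $\omega_d\lesssim1/Z$, by Lemma 8(a). A dart of zero penalty is forward and has $\omega_d\le h_e/Z^3$, by (R3). Consider a simple light path from $r$ to $z$. Apply (4) to darts of the first kind and (3) to darts of the second. This gives $Y\lesssim(Y+\Gamma\phi_r^++\phi_z^-)/Z$. Since $Z$ is large,
$$Y\le\tfrac1{10}(\Gamma\phi^+_r+\phi^-_z),\qquad\phi^+_z\le2\Gamma\phi^+_r+\tfrac1{10}\phi^-_z. \tag{6}$$
We claim that
$$\phi^+_z\le N^{O(1)}U^+_z+\phi_z^-/2. \tag{7}$$
If $U_z^+>0$, its infimum is attained by a simple path. Then (7) follows from (6) and $p_r\lesssim P_r$.

If $U^+_z=0$, then $z$ is reachable by light darts from a light cycle $C$ with $\prod\beta_d(1+\theta_d)<1$. Write $\beta(C)=1-\delta$. Every penalty on $C$ is at most $2\delta$. By Lemma 8(a), the darts of positive penalty on $C$ have $\omega_d\lesssim\delta/Z$.

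Start $C$ at a node $r$. The right side of (4) is at most $Y+p_r$, and that of (3) is at most $Y+\delta p_r$. As before, $Y\lesssim(Y+\delta p_r)/Z$, so $Y\le\delta p_r/20$. Equation (3) also gives $\delta\phi^+_r\le Y$. Hence $\phi_r^+\le\phi_r^-/10$.

Now take a simple light path from $r$ to $z$. On it, (3) gives $\Gamma\phi^-_r\le\phi^-_z+Y$. Together with (6), this yields $\Gamma\phi^+_r\le\phi^-_z/9$ and then (7).

Adding (7) to its counterpart for $U^-$ gives $p_z\lesssim U_z^++U_z^-$.

**Step 2.** We show that $\hat p\lesssim p$. Lemma 1(a) gives $\lambda q\lesssim p$, so it remains to bound $U_z^+$.

Call the forward dart of $e$ *tight* if $s_e(\phi^+)=0$. Call the backward dart tight if $s_e(\phi^+)=\nu/x^*_e$; in that case $s_e^*=0$ and $x^*_eS_e=\nu$. A tight dart $d$ from $v$ to $w$ has
$$\operatorname{gap}_d(\Delta)=(\phi^+_w-\Delta_w)-\beta_d(\phi^+_v-\Delta_v),$$
and its largest gap over $Q$ is $h_e\kappa_d$. Taking $\Delta=-\phi^-$ shows that $\beta_dp_v\le p_w$. Thus $\kappa_d=p_w$ and $h_e\le1$. On a tight cycle with $\beta(C)<1$, equation (3) started at $w$ improves this to $h_e\le\delta(C)$.

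Some tight cycle $C$ with $\beta(C)<1$ reaches $z$ by tight darts. Otherwise, the nodes that reach $z$ by tight darts would admit positive potentials $y$ with $y_w\le\beta_dy_v$ on the tight darts among them. Extending $y$ by zero, we could add a small multiple of it to $\phi^+$ and stay in $Q$, which contradicts maximality.

Consider the walk that goes once around $C$ and then follows a simple tight path to $z$. If all its darts are light and $\prod_C\beta_d(1+\theta_d)<1$, then $U_z^+=0$ and we are done. Otherwise choose a dart $d$ and a number $\delta$ as follows.

- If some dart is not light, let $d$ be the last such dart, and let $\delta=1$.
- If all are light, let $\delta=\delta(C)$. The penalties on $C$ sum to at least $\delta$. Let $d$ have the largest one.

Let $e$ be the arc of $d$ and $w$ its head. In both cases $\theta_d\ge\delta/N$ and $h_e\le\delta$, and all later darts are light. Lemma 8(a) gives $\delta/(NZ)\le\tilde h_e\lesssim\delta$. The list has an entry $\approx\delta$; in the second case this follows from Lemmas 8(a) and 9. So $e$ is pinned.

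If $d$ is forward, then $e\in E_s$, because its penalty is positive. By (5), $\kappa_d\approx\tilde\kappa_d\ge q_w\ge P_w$. If $d$ is backward, then $e\in E_x$ by (R3), and $P_w\le\lambda\tilde\kappa_d\lesssim\kappa_d$. Either way, $P_w\lesssim\kappa_d=p_w$.

The remaining darts are tight, so $p_w$ times the product of their multipliers is at most $p_z$. Their penalties contribute a factor of at most 3. Hence $U^+_z\lesssim p_z$.

**Step 3.** We check the three rules. Rule 1 is accurate because $\hat\kappa\approx\kappa$ and $h_e\approx\tilde h_e$. Under rule 2, Lemma 8(b) shows that $S_e/S_f$ varies by a factor $\lesssim1$. So (5) gives $S_e\approx\lambda W_e$.

Under rule 3, the arc $e$ is not tied with 1. If $\tilde h_e>Z^2$, then Lemma 1(b) gives $S_e(\mu)\le2s^*_e$, so $S_e\approx W_e$.

If $\tilde h_e<Z^{-2}$, take the cycle $C$ of Lemma 7(b) at $\mu$. It lies in the cluster of $e$. By Lemma 7(a), one of three cases holds at $\mu$.

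- $\delta(C)\approx h_e$. Then $e$ is pinned by Lemma 9, a contradiction.
- A backward arc $f$ has $h_f\approx h_e$. Its capacity term is $\lesssim h_f$, so $x_f^*S_f(\mu)\gtrsim\mu$ and $f\in E_x$ by (R3). Then rule 2 applies, a contradiction.
- A forward arc $f$ has $s^*_f/\kappa_f\approx h_f\approx h_e$. Then $S_f\approx s_f^*$ throughout the interval, and Lemma 8(b) gives $S_e\approx W_e$. □

## 5 Rounding

A $\mu_{\min}$-central pair has duality gap at most $2N\mu_{\min}$. Standard purification moves its flow and its prices to vertices in $O(N^3)$ time, without worsening either objective. By Cramer's rule, vertex objective values have denominators at most $B^{O(m)}$. So for a suitable $\mu_{\min}=B^{-O(m)}$, both vertices are optimal. All powers of $B$ that we use take $O(m)$ multiplications to compute.

It remains to control the size of the numbers. The subroutines of § 6 round their inner iterates. As a result, all numbers in one iteration have size at most $N^{O(1)}$ times the size of $(\mu,W)$ and the input. We must keep this factor from compounding.

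By Lemma 1(a), $\mu$ and all $W_e$ lie in $[2^{-R},2^R]$, where $R=O(m\log B)$. Let $\ell=\lceil\log_2R\rceil$. With a table of the numbers $2^{2^i}$ for $i\le\ell$, such a value can be rounded down to a power of two in $O(\ell)$ operations.

We build the table by $\lceil\log_2 N\rceil$ squarings per iteration. Once it is complete, we round $\mu$ and $W$, and we repeat this every $\lceil\ell/\log_2N\rceil$ iterations. We never take $\mu$ below $\mu_{\min}$. The amortized cost is $O(N\log N)$ per iteration. Between roundings, sizes grow by a factor of
$$N^{O(\lceil\ell/\log_2N\rceil)}=(NR)^{O(1)},$$
which is polynomial in the input size.

After rounding, $W$ is within a factor $96N\le N^2$ of $S(\mu)$, so it is still an estimate. The interval of the iteration only becomes longer, so the proof of Theorem 6 is unaffected. If rounding brings $\mu$ to $\mu_{\min}$, Lemma 11 supplies the final central pair.

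## 6 The Search Subroutine

We now prove Lemma 3. In this section, hidden exponents may depend on the fixed exponent of $K$.

### 6.1 Solving Linear Systems

**Lemma 10.** *Suppose we have a good basis for $W$ and a diagonal matrix $D$ with $D_e\approx W_e^{-2}$. For $\epsilon=N^{-O(1)}$, a system in $H=ADA^T$ can be solved to relative error $\epsilon$ in the $H$-norm in $\tilde O(N^{3/2})$ time.*

*Proof.* Call a positive definite form $\sum c_{vw}(z_v-z_w)^2+\sum c_vz_v^2$, with $O(N)$ nonnegative coefficients, a *Laplacian*. We allow a known positive scaling of the variables. The underlying graph, with an added ground node, has a spanning tree of total stretch $\tilde O(N)$, which can be found in $\tilde O(N)$ time [1]. The tree is a preconditioner whose condition number is at most its total stretch [4]. So Chebyshev iteration achieves the claimed time for any matrix within a constant spectral factor of a known Laplacian.

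We construct such a Laplacian by the halving method of [2]. Scale row $v$ of $A$ by the label $q_v$. Lemma 2(c) then gives $\mathbf 1^TH\mathbf 1\lesssim1$ and shows that the least eigenvalue of $H$ is $\gtrsim1$. Let $H_\alpha=H+\alpha\,\mathrm{Id}$.

The scaled column of $e=(v,w)$ has inner product $q_v(z_w-z_v)+(a_e\cdot q)z_w$ with $z$. So for $\alpha=\max(1,\mathbf 1^TH\mathbf 1)$, the matrix $H_\alpha$ is within a constant factor of the Laplacian
$$\sum_eD_eq_v^2(z_w-z_v)^2+\alpha\|z\|^2 .$$

A Laplacian for $H_\alpha$ also lets us solve systems in $H'=H_{\alpha/2}$. Let $y=H'^{-1}\mathbf 1$. The off-diagonal entries of $H'$ are nonpositive, so its inverse is nonnegative. Hence $1\gtrsim y_v\ge(H'^{-1})_{vv}\ge1/(\mathbf 1^TH'\mathbf 1)\gtrsim1$. Writing $\circ$ for the coordinatewise product,
$$(y\circ z)^TH'(y\circ z)=\sum_{v<w}|H_{vw}|y_vy_w(z_v-z_w)^2+\sum_vy_vz_v^2=:\mathcal E_y(z).$$

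Compute $\tilde y=y\circ(\mathbf 1+\xi)$ with $\mathcal E_y(\xi)\le\epsilon_1^2$. Then $\|\xi\|_\infty\lesssim\epsilon_1$ and
$$\mathcal E_y(z\circ\xi)\le2\|\xi\|_\infty^2\mathcal E_y(z)+2\|z\|_\infty^2\mathcal E_y(\xi)\lesssim\epsilon_1^2\mathcal E_y(z).$$
For a small enough $\epsilon_1=N^{-O(1)}$, the form $(\tilde y\circ z)^TH'(\tilde y\circ z)$ is therefore within a factor 2 of $\mathcal E_{\tilde y}(z)$. This is a Laplacian for $H'$. After $O(\log N)$ halvings, $\alpha$ is below the least eigenvalue of $H$, and we are done.

To keep the numbers short, represent each $\tilde y$ by the values $a_i\cdot(q\circ\tilde y)/W_i$ for $i\in I$, with $a_i$ unscaled. These have absolute value $\lesssim1$. Round them to multiples of a small $N^{-O(1)}$ by binary search. Since the basis is good, the added error is negligible. □

### 6.2 Testing a Guess

**Lemma 11.** *There is an $\tilde O(N^2)$ time procedure that, given $\mu$ and $W>0$, either returns a $\mu$-central pair or fails. It does not fail if $W$ is within a factor $N^4K$ of $S(\mu)$.*

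*Proof.* Call $W$ *correct* if it is within that factor, and let $X_e=\mu/W_e$. Find a good basis, with basic flow $x^I$ and basic slack $s^I$. If $W$ is correct, the exact center has $x\approx X$ and $s\approx W$. The tableau then gives $|x^I|\lesssim X$ and $|s^I|\lesssim W$. Fail if these bounds are violated.

Let $L$ be a sufficiently large fixed power of $N$, and consider the program
$$\min\ c\cdot(x^+-x^-)+LW\cdot x^-,\qquad A(x^+-x^-)=b,\quad x^++x^0=2LX,\quad x^+,x^-,x^0\ge0 .$$
With $s=c-A^T\pi$, its dual slacks are $s^0$, $s^+=s+s^0$ and $s^-=LW-s$. Start from
$$x^-=LX,\qquad x^+=LX+x^I,\qquad s=s^I,\qquad s^0=LW .$$

The *proximity* of a point at parameter $\nu$ is the Euclidean distance from $\mathbf 1$ of its vector of products divided by $\nu$. The starting point has proximity at most $1/8$ at $\nu=L^2\mu$. A primal-dual Newton step preserves strict feasibility and turns proximity $\rho\le1/4$ into at most $\rho^2$ [23].

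We repeatedly lower $\nu$ by a factor $1-1/(20\lceil\sqrt N\rceil)$ and take a Newton step. This keeps the proximity below $1/8$, with room for an error of $1/16$ per step. We reach $\nu=\mu$ in $\tilde O(\sqrt N)$ steps. Applying (1) to an iterate and the starting point shows that all primal coordinates stay $\approx X_e$ and all slacks stay $\approx W_e$.

Eliminating variables reduces the Newton system to one in $ADA^T$, where
$$D_e=x^-_e/s_e^-+(s_e^+/x_e^++s^0_e/x^0_e)^{-1}\approx\mu/W_e^2 .$$
Lemma 10 thus gives the next point to any desired relative accuracy $N^{-O(1)}$.

A feasible point is determined by the values $x_e^-/X_e$ and $s^0_e/W_e$ for all $e$, the values $(x_j^+-x_j^-)/X_j$ for $j\notin I$, and the values $s_i/W_i$ for $i\in I$. Round these to multiples of a small $N^{-O(1)}$ and recompute the other coordinates. This restores exact feasibility and keeps the numbers short. It amplifies errors by only $N^{O(1)}$, since the basis is good.

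At the end, return $(x^+-x^-,s)$ if it is $\mu$-central, and fail otherwise.

Suppose $W$ is correct. Extend the exact center of the original program by $x^-=X/L$ and $s^0=W/(2L)$. All products of this point lie in $[\mu/2,2\mu]$, as do those of our last iterate. By (1), the two points agree within a factor $24N$. For large $L$, our iterate therefore has $x^-\le x^+/2$ and $s^0\le s^+/2$. So the output is $\mu$-central. □

### 6.3 Locating a Failure of the Forecast

*Proof of Lemma 3.* Say that $\nu$ *passes* if Lemma 11 returns a pair on input $(\nu,F(\nu))$. Every point where $F$ is accurate passes, including $\mu$. If $\mu_{\min}$ passes, we are done. Otherwise, binary search over the breakpoints gives a piece $[t_\infty,t_0]$ whose upper end passes and whose lower end does not. This search needs no monotonicity.

On this piece each arc is flat or steep. Extend these formulas to all $\nu>0$. For a basis $I$ with weights $F(\nu)$, scale the variables as $\bar x_e=x_eF_e/\nu$ and $\bar s_e=s_e/F_e$. With $J=E\setminus I$, the feasibility equations become
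$$\bar x_I+T\bar x_J=\bar b,\qquad\bar s_J-T^T\bar s_I=\bar c. \tag{8}$$

Call $T_{ij}$ *rising* if $i$ is flat and $j$ is steep; it is then proportional to $1/\nu$. Call it *falling* if $i$ is steep and $j$ is flat; it is then proportional to $\nu$. The other entries are constant. The values $\bar b_i$ for flat $i$ and $\bar c_j$ for steep $j$ are also proportional to $1/\nu$.

**Step 1.** We compute $O(N)$ critical values.

Let $I_0$ be a good basis at $t_0$. Given $I_k$, stop if all rising entries vanish. Otherwise use Lemma 2(a) to find a rising entry within a factor $N$ of the largest. Let $t_{k+1}$ be the parameter at which it has absolute value 1, and exchange on it to obtain $I_{k+1}$. Each exchange removes a flat arc from the basis, so there are at most $N$.

At $t_{k+1}$ the rising entries are at most $N$ before the exchange and at most $2N^2$ after it. Hence $t_{k+1}\le2N^2t_k$ for all $k$. Let $\sigma\ge1$ bound the constant entries. By the pivot formula, an exchange multiplies this bound by at most $N+1$ and adds at most $\sigma^2$ to the bound on falling entries. Moving from $t_k$ to $t_{k+1}$ multiplies falling entries by at most $2N^2$. So, for some $\Phi=N^{O(N)}$, every entry for $I_k$ at $t_k$ is at most $\Phi$ in absolute value.

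The *critical values* are $t_\infty$, all $t_k$, and two more for each $I_k$. These are the parameters at which $\max_{i\text{ flat}}|\bar b_i|=1$ and at which $\max_{j\text{ steep}}|\bar c_j|=1$, when they exist. This step takes $\tilde O(N^2)$ time.

**Step 2.** We search among the critical values.

Let $\Psi$ be $\Phi$ times a sufficiently large fixed power of $N$. Give each critical value $t$ the *window* $[t/\Psi,t\Psi]$. Search among $t_0$, $t_\infty$ and the window endpoints between them. This gives consecutive values $\nu_1>\nu_2$ such that $\nu_1$ passes and $\nu_2$ does not.

If $[\nu_2,\nu_1]$ lies in a window, continue the binary search over $\nu_1,\nu_1/2,\nu_1/4,\dots$. After $O(\log N)$ more tests we have $\nu_2\ge\nu_1/2$, and $F$ is inaccurate at $\nu_2$.

Otherwise every critical value is at least $\Psi\nu_1$ or at most $\nu_2/\Psi$. We claim that $F$ is then inaccurate at $\nu_1$. Suppose it is accurate, and put $\lambda=\nu_2/\nu_1$. Take the last $k$ with $t_k\ge\Psi\nu_1$, and consider (8) for $I_k$ at $\nu_1$. In absolute value,
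$$\text{rising entries are at most }\lambda\Phi/\Psi,\qquad\text{falling entries are at most }\Phi/\Psi. \tag{9}$$

The exact center $(x,s)$ at $\nu_1$ has all scaled coordinates $\approx1$. So (8) gives $|\bar b|,|\bar c|<\Psi$. The two corresponding critical values must then be at most $\nu_2/\Psi$. Thus $|\bar b_i|\le\lambda/\Psi$ for flat $i$, and $|\bar c_j|\le\lambda/\Psi$ for steep $j$.

Define $(x',s')$ by multiplying $x_j$ by $\lambda$ for flat $j\in J$, and $s_i$ by $\lambda$ for steep $i\in I$. Keep the rest of $x_J$ and $s_I$, and solve (8) for the other coordinates. In the scaling of $\nu_1$,
$$\begin{aligned}
\bar x'_i-\lambda\bar x_i&=(1-\lambda)\Big(\bar b_i-\sum_{j\text{ steep}}T_{ij}\bar x_j\Big)&&(i\in I\text{ flat}),\\
\bar x'_i-\bar x_i&=(1-\lambda)\sum_{j\text{ flat}}T_{ij}\bar x_j&&(i\in I\text{ steep}),\\
\bar s'_j-\lambda\bar s_j&=(1-\lambda)\Big(\bar c_j+\sum_{i\text{ flat}}T_{ij}\bar s_i\Big)&&(j\in J\text{ steep}),\\
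\bar s'_j-\bar s_j&=-(1-\lambda)\sum_{i\text{ steep}}T_{ij}\bar s_i&&(j\in J\text{ flat}).
\end{aligned}$$

By (9) and the choice of $\Psi$, the pair $(x'_e,s'_e)$ is within a factor $1.1$ of $(\lambda x_e,s_e)$ on flat arcs and of $(x_e,\lambda s_e)$ on steep arcs. So $(x',s')$ is $\nu_2$-central. By Lemma 1(c), $F(\nu_2)$ is within a factor $2(24N)^2K\le N^4K$ of $S(\nu_2)$. Then $\nu_2$ passes, a contradiction.

In both cases, set $\mu'=\max(\nu_1/2,\mu_{\min})$. The slack vector found at $\nu_1$ is within a factor $48N$ of $S(\mu')$, so Lemma 11 returns a $\mu'$-central pair. We used Lemma 11 only $O(\log N)$ times. □

## 7 A Faster Version

Most nodes of the expanded network are added nodes of degree at most four. Exploiting this, together with a faster Laplacian solver, reduces the cost of an iteration.

**Theorem 12.** *If $n\le m\le n^2$, the problem of Theorem 6 can be solved by a randomized algorithm that is always correct, uses numbers of polynomial size, and takes $\tilde O(m^3n)$ expected time.*

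*Proof.* We implement each iteration in $\tilde O(mn)$ time. Simple paths in the expanded network have $O(n)$ arcs, so the Bellman-Ford computations take $O(mn)$ time. Three other steps need changes.

*Linear systems.* The solver of Kelner et al. [14] solves a Laplacian system to expected relative error $\epsilon$ in $\tilde O(m\log(1/\epsilon))$ operations. Use it in Lemma 10 as the preconditioner for $O(\log N)$ Richardson steps. Its updates are linear maps with coefficients of polynomial size, so the numbers stay short. With high probability, all solves are accurate. The Newton steps of Lemma 11 now take $\tilde O(m^{3/2})\le\tilde O(mn)$ time in total.

*Good bases.* At each added node $z$, call an incident arc maximizing $|A_{ze}|/W_e$ the *anchor*, and keep it in the basis. Eliminating the anchors leaves a matrix with $n$ rows. Its columns still have at most two nonzeros, of opposite signs. The scan in Lemma 2(b) takes $O(mn)$ time on this matrix.

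Let $G$ be the logarithm of the ratio of the best volume to the current volume in the reduced matrix. By Hadamard's inequality, each later exchange lowers $G$ by at least $\max(\log2,\ G/n-O(\log N))$. So there are $O(n\log N)$ exchanges.

The scaled equation at $z$ expresses the anchor $i$ through at most three other arcs $k$, with coefficients $|\rho_k|\le1$. Setting $\rho_j=0$ for all other arcs, we get
$$T_{ij}=\rho_j-\sum_{k\in I-i}\rho_kT_{kj}. \tag{10}$$
The anchor rows are therefore $O(N)$, and the basis is good.

*Critical values.* Add the $O(m)$ parameters at which an anchor for $F(\nu)$ changes to the breakpoints. Anchors are then fixed on each piece. In Step 1 of § 6.3, exchange only in non-anchor rows. There are at most $n$ exchanges.

We must check (9) for the anchor rows. The bound $|\rho_k|\le1$ holds at both $t_0$ and $t_\infty$, which are critical values. So at $\nu_1$, a rising $\rho_k$ is at most $\lambda/\Psi$ and a falling one is at most $1/\Psi$. If $T_{ij}$ is rising, each product in (10) has one rising factor and one constant factor, and likewise if it is falling. Hence (9) holds after multiplying $\Phi$ by a constant.

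Finally, verify the output by duality. Restart if the verification fails or the time bound is exceeded. □

## 8 Optimizing 2VPI Linear Programs

**Theorem 13.** *A rational linear program with $n$ variables and $m\ge n$ inequalities, each involving at most two variables, can be solved deterministically in strongly polynomial $\tilde O(m^4)$ time. If $m\le n^2$, it can be solved in $\tilde O(m^3n)$ expected time.*

*Proof.* Test feasibility in $\tilde O(mn^2)$ time [12]. Hochbaum's transformation [11] doubles the numbers of variables and inequalities and makes each two-variable inequality monotone. The result is the dual of an uncapacitated generalized flow problem, in which one-variable inequalities are loops.

Clear the denominators of the costs and demands. Give every arc a capacity exceeding Cramer's bound on the vertices of the flow polyhedron, and apply Theorem 6 or 12. If the flow problem is infeasible, the program is unbounded. Otherwise some optimal flow saturates no arc. By complementary slackness, the optimal prices then satisfy all the inequalities and solve the program. □

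## 9 An Open Problem

The forecast uses only spanning forests and shortest paths, but the test in Lemma 11 uses Newton's method. A combinatorial test running in $\tilde O(m^2)$ time would give a combinatorial algorithm with the bound of Theorem 6. We do not know one.
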